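# A Short Proof of the Oracle Inequality for Neyman-Pearson Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neyman-Pearson (NP) classification asks for a classifier, learned from examples, that has as few false negatives as a false positive budget $\alpha$ allows. Scott introduced two families of performance measures for this problem, $\mathcal M^\kappa$ and $\mathcal N^\kappa$, and proved that a constrained learning rule satisfies an oracle inequality for both. His proof uses the concavity of the optimal receiver operating characteristic, an auxiliary test whose level depends on the data, and a division into three cases.

We prove the same theorem, with the same constants, using none of these. Every classifier satisfies $\mathcal M^\kappa\le\mathcal N^{\kappa+\lambda_\alpha}$, where $\lambda_\alpha$ is the optimal likelihood ratio threshold. The bound for $\mathcal M$ therefore follows from the bound for $\mathcal N$, which takes one chain of inequalities. The comparison also gives a false positive bound for Scott's unconstrained rule.

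## 1 Introduction

In Neyman-Pearson (NP) classification, a user fixes a level $\alpha\in(0,1)$ and supplies labeled examples. The learner must keep the false positive probability $R_0(f)$ of its classifier $f$ near or below $\alpha$. It must also bring the false negative probability $R_1(f)$ close to $\beta_\alpha$, the best value attainable at that level.

To express both goals by one number, Scott [1, 2] defined, for $\kappa>0$, the *net errors*

$$\mathcal M^\kappa(f)=\kappa\,(R_0(f)-\alpha)_+ + (R_1(f)-\beta_\alpha)_+,$$

$$\mathcal N^\kappa(f)=\kappa\,(R_0(f)-\alpha)_+ + R_1(f)-\beta_\alpha,$$

where $(x)_+=\max(x,0)$. The main theorem of [1] is an oracle inequality for both quantities, satisfied by a rule called NP-CON. It appears there as Theorem 1, and in general form as Theorem 3.

The measure $\mathcal M^\kappa$ is the harder one to control. A classifier that exceeds its budget may have $R_1(f)<\beta_\alpha$. The learning rule rewards this, whereas $\mathcal M^\kappa$ does not. In [1] the mismatch is resolved by a case analysis of the learned classifier. We remove it before any data are drawn, by showing that $\mathcal M^\kappa$ is dominated by a member of the other family.

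Section 2 states this comparison and the oracle inequality, and discusses earlier work. Section 3 treats the second rule of [1]. Proofs appear in the appendix, where Sections A.1 and A.2 contain the entire proof of the main theorem.

## 2 Main Results

Let $\mathbf P_0$ and $\mathbf P_1$ be the class-conditional distributions on a pattern space $\mathcal X$, with densities $h_0$ and $h_1$ relative to some measure $\mu$. A classifier is a measurable map $f:\mathcal X\to\{0,1\}$, and its error probabilities are

$$R_0(f)=\int f h_0\,d\mu,\qquad R_1(f)=1-\int f h_1\,d\mu .$$

We make one assumption, which says that there is a likelihood ratio test at the given level.

**A** There is a number $\lambda_\alpha\ge0$ such that $f^*_\alpha=\mathbb I_{h_1>\lambda_\alpha h_0}$ satisfies $R_0(f^*_\alpha)\le\alpha$, with equality if $\lambda_\alpha>0$.

This is implied by the standing assumptions of [1], namely that $\mu$ is Lebesgue measure and that $\{h_1=th_0\}$ is null under both distributions for every $t>0$. Indeed, $t\mapsto\mathbf P_0(h_1>th_0)$ is then continuous on $[0,\infty)$ and tends to zero. Either it takes the value $\alpha$, which gives the threshold of [1], or it starts below $\alpha$ and we take $\lambda_\alpha=0$.

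Put $\beta_\alpha=R_1(f^*_\alpha)$. The optimality of $f^*_\alpha$ need not be assumed, since it is a by-product of (6) below.

### 2.1 Comparing the net errors

Clearly $\mathcal N^\kappa\le\mathcal M^\kappa$. Increasing the weight by $\lambda_\alpha$ reverses the order.

**Lemma 1.** *For every classifier $f$ and every $0<\kappa<\infty$,*

$$\mathcal M^\kappa(f)\le\mathcal N^{\kappa+\lambda_\alpha}(f).$$

Intuitively, each unit of excess false positive probability buys at most $\lambda_\alpha$ units of false negative probability. The extra weight cancels whatever was bought.

### 2.2 Designing classifiers

Let $S$ be a training sample, with either fixed or random class sizes. Let $\widehat R_y(f)$ be the fraction of its class $y$ examples that $f$ misclassifies, and let $\mathcal F$ be a set of classifiers. The following definition and learning rule are from [1].

**Definition 1.** *Real-valued functions $(\phi_0,\phi_1)$ form a* complexity penalty pair *for $\mathcal F$ if, for all distributions, all $\delta_0,\delta_1\in(0,1)$, and $y=0,1$,*

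$$\mathbf P_S\Big(\,|R_y(f)-\widehat R_y(f)|\le\phi_y(f,S,\delta_y)\ \text{ for all } f\in\mathcal F\Big)\ge1-\delta_y .$$

We abbreviate $\phi_y(f,S,\delta_y)$ to $\phi_y(f)$. Given parameters $\nu$ and $\gamma$, set

$$J(f)=\widehat R_1(f)+\phi_1(f)+\gamma\phi_0(f).$$

The rule NP-CON returns

$$\widehat f^c_\alpha\in\arg\min\big\{J(f): f\in\mathcal F,\ \widehat R_0(f)\le\alpha+\nu\phi_0(f)\big\}.\tag{1}$$

As in [1], a minimizer is presumed to exist. Ties may be broken arbitrarily. The rule is compared with the classifiers in

$$\mathcal F^\nu_\alpha=\{f\in\mathcal F:R_0(f)\le\alpha-(1-\nu)\phi_0(f)\}$$

through the oracle bound

$$\mathcal B^c=\inf_{f\in\mathcal F^\nu_\alpha}\big\{\gamma\phi_0(f)+R_1(f)-\beta_\alpha+2\phi_1(f)\big\}.$$

**Theorem 1** (Scott [1, Theorems 1 and 3]). *Let $(\phi_0,\phi_1)$ be a complexity penalty pair for $\mathcal F$, and let $\delta_0,\delta_1\in(0,1)$ and $\nu\ge-1$. With probability at least $1-(\delta_0+\delta_1)$, the following hold for all $0<\kappa<\infty$:*

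*(i) $R_0(\widehat f^c_\alpha)\le\alpha+(1+\nu)\phi_0(\widehat f^c_\alpha)$.*

*(ii) If $\gamma\ge\kappa(1+\nu)$, then $\mathcal N^\kappa(\widehat f^c_\alpha)\le\mathcal B^c$.*

*(iii) If $\gamma\ge(\kappa+\lambda_\alpha)(1+\nu)$, then $\mathcal M^\kappa(\widehat f^c_\alpha)\le\mathcal B^c$.*

Two special cases:

- For $\nu=1$, the infimum runs over all $f\in\mathcal F$ with $R_0(f)\le\alpha$, and the conditions read $\gamma\ge2\kappa$ and $\gamma\ge2(\kappa+\lambda_\alpha)$. This is Theorem 1 of [1].
- For $\nu=-1$ and $\gamma=0$, parts (i) and (ii) give $R_0(\widehat f^c_\alpha)\le\alpha$ and $R_1(\widehat f^c_\alpha)-\beta_\alpha\le\mathcal B^c$. This is the case $\kappa=\infty$, stated as Corollary 1 of [1].

### 2.3 Relation to previous work

Cannon, Howse, Hush, and Scovel [3] and Scott and Nowak [4] analyzed empirical risk minimization under a relaxed false positive constraint, bounding the two errors separately. From them comes the device of using uniform convergence to show that a truly feasible classifier is also empirically feasible. Scott and Nowak [5] proved a related oracle inequality for minimum volume sets. Later work, such as that of Rigollet and Tong [6] and Tong [7], studies different rules that enforce $R_0\le\alpha$ with high probability.

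The closest argument, and the simplest earlier proof of Theorem 1 known to us, is Scott's. Our numbering and comparisons refer to the manuscript [1] rather than its journal version [2]. That proof has three stages:

1. It establishes a concavity inequality for the optimal receiver operating characteristic by comparing the nested optimal tests at two levels (Lemma 1 there).
2. It applies this at the random level $\alpha'=\alpha+(1+\nu)\phi_0(f)$ to bound $R_1(f)$ from below on the empirical constraint set (Lemma 4 there).
3. It bounds $\mathcal M^\kappa(\widehat f^c_\alpha)$ in three cases, according to the signs of the two excess errors. It then notes that a shorter form of the argument handles $\mathcal N^\kappa$.

Our proof of (i) and (ii) is in substance that shorter form, and we claim no novelty for it. The simplification is that (iii) follows from (ii) by a change of parameter. No level other than $\alpha$ appears, the sample plays no part in the lower bound on $R_1$, and there are no cases. Since only one optimal test is used, the proof also covers discrete distributions satisfying **A**. An extension of this kind is mentioned without proof in [1].

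The ingredients of Lemma 1 are classical. The integral (6) is the one in the textbook proof of the Neyman-Pearson lemma [8], and it also underlies the analysis of plug-in rules in [7]. Its consequence $\mathcal N^{\lambda_\alpha}\ge0$ amounts to Proposition 1 of [1], which is derived there from concavity and is not used for the oracle inequality. In optimization, it is a standard fact about exact penalties that a weight exceeding the Lagrange multiplier controls both suboptimality and infeasibility; see [9] and [10, Ch. 3]. Lemma 1 is that principle applied to the two net errors.

## 3 Extensions

The second rule of [1], NP-UNC, replaces the constraint in (1) by a penalty:

$$\widehat f^u_\alpha\in\arg\min_{f\in\mathcal F}K(f),\qquad K(f)=\kappa\big(\widehat R_0(f)-\alpha-\nu\phi_0(f)\big)_+ + J(f),\tag{2}$$

with $\gamma=\kappa(1+\nu)$. Its oracle bound is

$$\mathcal B^u=\inf_{f\in\mathcal F}\big\{\mathcal N^\kappa(f)+2\kappa\phi_0(f)+2\phi_1(f)\big\}.$$

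### 3.1 False positives of NP-UNC

Two drawbacks of this rule are noted in [1]: its guarantee does not cover the family $\mathcal M$, and it comes with no false positive bound. Lemma 1 addresses both. In the next theorem, (3) is due to Scott [1, Theorem 2], and (4) and (5) are the additions.

**Theorem 2.** *Let $(\phi_0,\phi_1)$ be a complexity penalty pair for $\mathcal F$, and let $\delta_0,\delta_1\in(0,1)$, $0<\kappa<\infty$, and $-1\le\nu\le1$. With probability at least $1-(\delta_0+\delta_1)$,*

$$\mathcal N^\kappa(\widehat f^u_\alpha)\le\mathcal B^u.\tag{3}$$

*If $\kappa>\lambda_\alpha$, then on the same event*

$$\mathcal M^{\kappa-\lambda_\alpha}(\widehat f^u_\alpha)\le\mathcal B^u\tag{4}$$

*and*

$$R_0(\widehat f^u_\alpha)\le\alpha+\frac{\mathcal B^u}{\kappa-\lambda_\alpha}.\tag{5}$$

Taking $f\equiv0$ in (6) recovers the bound $\lambda_\alpha\le1/\alpha$ of [1]. Hence the choice $\kappa=2/\alpha$, which requires no knowledge of the distributions, gives $R_0(\widehat f^u_\alpha)\le\alpha(1+\mathcal B^u)$. Unlike Theorem 1(i), this bound involves the approximation error of $\mathcal F$.

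### 3.2 The range of $\nu$

Inequality (3) is stated in [1] for all real $\nu$. The proof given there needs both $1+\nu$ and $1-\nu$ to be nonnegative, and this restriction cannot be removed.

**Proposition 1.** *Fix $\alpha,\delta_0,\delta_1\in(0,1)$ and $\nu$ with $|\nu|>1$. There exist distributions satisfying the assumptions of [1], a weight $\kappa$, a two-element class $\mathcal F$, and a complexity penalty pair for which (3) fails with probability tending to one as both class sizes tend to infinity.*

Theorem 1 is not affected.

## A Proofs

### A.1 Proof of Lemma 1

Write $a=R_0(f)-\alpha$ and $b=R_1(f)-\beta_\alpha$. The classifier $f^*_\alpha$ equals $1$ where $h_1-\lambda_\alpha h_0$ is positive and $0$ elsewhere, so the integrand below is nonnegative. Since $\lambda_\alpha R_0(f^*_\alpha)=\lambda_\alpha\alpha$,

$$0\le\int(f^*_\alpha-f)(h_1-\lambda_\alpha h_0)\,d\mu=b+\lambda_\alpha a.\tag{6}$$

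Thus $b+\lambda_\alpha(a)_+$ is at least $0$. It is also at least $b$, so $(b)_+\le b+\lambda_\alpha(a)_+$. Add $\kappa(a)_+$ to both sides. □

### A.2 Proof of Theorem 1

By Definition 1 and the union bound, with probability at least $1-(\delta_0+\delta_1)$,

$$|R_y(f)-\widehat R_y(f)|\le\phi_y(f)\qquad\text{for all } f\in\mathcal F,\ y=0,1.\tag{7}$$

Fix such a sample and write $\widehat f=\widehat f^c_\alpha$. By (7), the penalties are nonnegative, and for $f\in\mathcal F$,

$$f\in\mathcal F^\nu_\alpha\ \Longrightarrow\ \widehat R_0(f)\le\alpha+\nu\phi_0(f)\ \Longrightarrow\ R_0(f)\le\alpha+(1+\nu)\phi_0(f).$$

The second implication gives (i). The first shows that every $f\in\mathcal F^\nu_\alpha$ is feasible in (1). For such $f$, and $\gamma\ge\kappa(1+\nu)\ge0$,

$$\mathcal N^\kappa(\widehat f)+\beta_\alpha\ \le\ \gamma\phi_0(\widehat f)+R_1(\widehat f)\ \le\ J(\widehat f)\ \le\ J(f)\ \le\ \gamma\phi_0(f)+R_1(f)+2\phi_1(f).$$

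The four steps use (i), (7), the minimality of $\widehat f$, and (7) again. Taking the infimum over $f$ gives (ii).

For (iii), Lemma 1 and part (ii) with $\kappa+\lambda_\alpha$ in place of $\kappa$ give $\mathcal M^\kappa(\widehat f)\le\mathcal N^{\kappa+\lambda_\alpha}(\widehat f)\le\mathcal B^c$. □

### A.3 Proof of Theorem 2

Since $\gamma=\kappa(1+\nu)$, the objective in (2) can be written as

$$K(f)=\kappa\max\big\{\widehat R_0(f)+\phi_0(f)-\alpha,\ (1+\nu)\phi_0(f)\big\}+\widehat R_1(f)+\phi_1(f).\tag{8}$$

Assume (7). As $|\nu|\le1$, the two entries of the maximum exceed $R_0(f)-\alpha$ and $0$, respectively, by amounts in $[0,2\phi_0(f)]$. Likewise $\widehat R_1(f)+\phi_1(f)$ exceeds $R_1(f)$ by an amount in $[0,2\phi_1(f)]$. Hence, for every $f\in\mathcal F$,

$$\mathcal N^\kappa(\widehat f^u_\alpha)\le K(\widehat f^u_\alpha)-\beta_\alpha\le K(f)-\beta_\alpha\le\mathcal N^\kappa(f)+2\kappa\phi_0(f)+2\phi_1(f).$$

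This proves (3). Lemma 1 with $\kappa-\lambda_\alpha$ in place of $\kappa$ gives (4). Dropping the nonnegative second term of $\mathcal M^{\kappa-\lambda_\alpha}$ gives (5). □

### A.4 Proof of Proposition 1

On $[0,1]$ take $h_0(x)=1$ and $h_1(x)=2x$, so that $f^*_\alpha=\mathbb I_{x>1-\alpha}$ and $\beta_\alpha=(1-\alpha)^2$. Let $\mathcal F=\{f^*_\alpha,g\}$ with $g\equiv0$. Then $\mathcal N^\kappa(f^*_\alpha)=0$ and $\mathcal N^\kappa(g)=d$, where $d=1-\beta_\alpha>0$.

For fixed class sizes $n_0,n_1$, put $\epsilon_y=\sqrt{\log(4/\delta_y)/(2n_y)}$. Hoeffding's inequality [11] states that a frequency based on $n$ independent trials deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2n\epsilon^2}$. By the union bound,

$$\phi_0(f)=\epsilon_0+p(f),\qquad\phi_1(f)=\epsilon_1$$

is therefore a complexity penalty pair for any fixed $p:\mathcal F\to[0,\infty)$.

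As $n_0,n_1\to\infty$, (8) shows that $K(f)-\beta_\alpha$ converges in probability to

$$L(f)=\kappa\max\{R_0(f)+p(f)-\alpha,\ (1+\nu)p(f)\}+R_1(f)-\beta_\alpha .$$

Also $\mathcal B^u\le2\kappa p(f^*_\alpha)+o(1)$. It suffices to arrange that $L(g)<L(f^*_\alpha)$ and $2\kappa p(f^*_\alpha)<d$. With probability tending to one, the rule then selects $g$, and $\mathcal N^\kappa(g)>\mathcal B^u$.

If $\nu>1$, take any $\kappa$. Set $p(g)=0$ and $p(f^*_\alpha)=t$, where $t$ is chosen so that $2\kappa t<d<\kappa(1+\nu)t$. Then $L(g)=d<\kappa(1+\nu)t=L(f^*_\alpha)$.

If $\nu<-1$, set $p(f^*_\alpha)=0$ and $p(g)=\alpha/2$. Then $L(f^*_\alpha)=0$, while $L(g)=d-\tfrac{\kappa\alpha}{2}\min\{1,|1+\nu|\}$ is negative for large $\kappa$. □
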